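# A Continuous Divide and Conquer Algorithm and the Price of Continuity in Partitioning Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region $R$ is to be divided into $n\ge2$ convex pieces with prescribed areas and small total perimeter. We determine how much quality is lost when the pieces must depend continuously on the areas. If $R$ is a square and the pieces are rectangles, the best approximation factor of a continuous rule is exactly $\lceil 2\sqrt n\,\rceil/3$, whatever its running time. If the cuts in the square may use a fixed set of $k$ directions, the best factor is $\Theta(n^{1/k})$. No finite set of directions gives a bounded factor, even if the set depends on $n$. The barrier disappears when the cuts may rotate. We give a divide and conquer algorithm that is continuous in the areas and is a $33$-approximation in every convex polygon.

**Index Terms.** Space partitioning; approximation algorithms; algorithm stability; treemaps; soft rectangle packing.

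## 1 Introduction

Dividing a region into well-shaped pieces of given areas is a basic step in floorplanning [1], in distributing a matrix among processors [2], and in drawing treemaps [3]. The areas often change over time, and a small change should not rearrange the layout. A rearrangement moves data between processors, or makes a viewer lose track of the picture.

The conflict between shape and stability has driven much of the work on treemaps. Slice-and-dice layouts [3] move continuously but have thin pieces, while squarified layouts [4] have good pieces but jump. Ordered treemaps [5] and local moves [6] are compromises, and Vernier et al. [7] compare fourteen algorithms experimentally on both criteria. Wattenberg [8] obtained continuous layouts from space-filling curves, at the expense of convexity. Meulemans et al. [9] introduced the best approximation factor of a continuous algorithm as a general measure, called topological stability. We know of no earlier determination of this factor for partitions with prescribed areas.

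The setting is as follows. Let $R$ be a convex polygon, scaled to have area 1. A *list* is a vector $L=(A_1,\dots,A_n)$ of positive numbers with sum 1. A *partition* for $L$ consists of closed convex pieces $R_1,\dots,R_n$ with these areas, disjoint interiors, and union $R$. We write $\operatorname{Perim}$ for half the boundary length, which for a rectangle is width plus height. The *cost* of a partition is
$$\sum_i \operatorname{Perim}(R_i)=\operatorname{Perim}(R)+\text{total length of the cuts}.$$
Let $\mathrm{OPT}$ be the least cost. When $R$ is a square, let $\mathrm{OPT}_\square\ge \mathrm{OPT}$ be the least cost with rectangular pieces.

For fixed $R$ and $n$, a *rule* assigns a partition to every list. It is *continuous* if each piece depends continuously on $L$ in the Hausdorff metric. Its *factor* is the supremum over all lists of its cost divided by the optimum.

Minimizing the cost with rectangles is NP-hard [2], but the obstacle to continuity is geometric. We prove that, in a square, no continuous rectangular rule has a better factor than placing the pieces in fixed rows. We then find the order of the best factor in a square for every fixed set of cut directions, and we construct a continuous rule with constant factor by letting the directions vary. Theorem 11 collects the results.

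## 2 Algorithm

Divide and conquer performs well when continuity is not required. Nagamochi and Abe [10] obtained factor $1.25$ for rectangles. Mohammadi and Behroozi [11] give factor $1.203$ by repeatedly merging the two smallest areas. They note that their scheme also accepts angular cuts, and they propose polygonal regions and pieces as a further problem. For convex pieces, de Berg, Onak and Sidiropoulos [12] use well-separated cut directions to get aspect ratio $O(\log n)$ for a list, and de Berg, Speckmann and van der Weele [13] reduce this to a constant. These algorithms select cuts by discrete comparisons and give no continuity guarantee.

Our algorithm never sorts the areas. It gives each gap $g\in\{1,\dots,n-1\}$ between consecutive entries a *scale* $s_g$, and it cuts at the gap of largest scale first. The knife turns only when the scale drops. Cuts of equal scale in the same cell are therefore parallel, so their order can change without a jump.

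To define the scales, let $t_i=A_1+\dots+A_i$ and $t_0=0$. Let $\lambda_g$ be the continuous function that vanishes outside $(t_{g-1},t_{g+1})$, equals 1 from $(t_{g-1}+t_g)/2$ to $(t_g+t_{g+1})/2$, and is linear on the two remaining intervals. For a dyadic number $x=a/2^j\in(0,1)$ with $a$ odd, let $\omega(x)=2^{-j}$. Put
$$s_g=2\max_x\sqrt{\omega(x)\lambda_g(x)}. \tag{1}$$
This is a continuous version of the dyadic priorities in Mehlhorn's search trees [14] and in Powersort [15].

Let $u(\theta)=(\cos\theta,\sin\theta)$. For a convex set $Q$, let $w_Q(\theta)$ be the length of its projection onto $u(\theta)$. Angles are real numbers and are not reduced modulo $2\pi$.

**Algorithm 1: ContinuousDC$(R,L)$**

*Main.* Compute the scales (1). Let $u(\theta_0)$ be parallel to a fixed diameter of $R$. Return Partition$(R,1,n,\theta_0,\max_g s_g)$.

*Procedure* Partition$(Q,i,j,\theta,s)$:

1. If $i=j$, return $R_i=Q$.
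2. Choose $g\in\{i,\dots,j-1\}$ with the largest $s_g$.
3. Set $\mu=\min\{1,\max\{0,\;5-6\,w_Q(\theta)^2/\operatorname{Area}(Q)\}\}$.
4. Set $\psi=\theta+\frac{\pi}{3}\,\mu\,\min\{1,\;50\ln(s/s_g)\}$.
5. Cut $Q$ into $Q_1$, of area $A_i+\dots+A_g$, and $Q_2$, by a line whose normal $u(\psi)$ points into $Q_2$.
6. Return Partition$(Q_1,i,g,\psi,s_g)\;\cup\;$Partition$(Q_2,g+1,j,\psi,s_g)$.

By Lemma 1(ii) below, only points with $\omega(x)\ge (A_g+A_{g+1})/4$ matter in (1), and at most four of them lie in $(t_{g-1},t_{g+1})$. Once these points are located, a polygon with $v$ vertices requires $O(n(n+v))$ real arithmetic operations and evaluations of elementary functions.

### 2.1 Restricting the Cut Directions

Fix a set $U=\{\pm u_1,\dots,\pm u_k\}$ of $2k$ unit vectors. A *$U$-partition* is a partition in which each piece is the intersection of $R$ with half-planes whose normals lie in $U$. It need not arise from guillotine cuts. A *$U$-rule* outputs only $U$-partitions. Rectangular partitions of a square are the case of the two axis directions. Power diagrams with fixed sites and prescribed areas [16] give another example, with $k\le\binom n2$.

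The following version of slice-and-dice is a continuous $U$-rule. We will show that it is optimal in a square, up to a constant depending on $U$.

**Algorithm 2: FixedDC$(R,L,U)$**

1. Independently of $L$, fix an ordered tree with leaves $1,\dots,n$, all at depth $k$, and at most $\lceil n^{1/k}\rceil$ children per node. Give $R$ to the root.
2. For $j=1,\dots,k$, divide the cell of each node at depth $j-1$ by parallel cuts with normal $u_j$. Each child receives the total area of its leaves.

### 2.2 Analysis of Continuous Divide and Conquer

We first establish the invariants of Algorithm 1. We then develop the lower bound tools, bound the cut lengths, and compare the two sides case by case. Standard facts about convex bodies can be found in [17].

#### 2.2.1 Critical Characteristics

**Lemma 1.** *The scales have the following properties.*

1. *Each $s_g$ is positive and continuous in $L$.*
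2. *If $i<j$, then $A_i+\dots+A_j\le\max_{i\le g<j}s_g^2$.*
3. *$\sum_g s_g\le 8\sqrt2\sum_i\sqrt{A_i}$.*

*Proof.* (i) Positivity follows from the density of the dyadic numbers. Each term in (1) is continuous in $L$, and for every $\delta>0$ only finitely many $x$ have $\omega(x)>\delta$. Thus the maximum is attained and is a uniform limit of continuous functions.

(ii) Let $a=A_i+\dots+A_j$. The interval from $(t_{i-1}+t_i)/2$ to $(t_{j-1}+t_j)/2$ has length at least $a/2$. It therefore contains a multiple $x$ of the power of two in $(a/4,a/2]$. Then $\omega(x)>a/4$, and $\lambda_g(x)=1$ for some $i\le g<j$.

(iii) Fix $y\in(0,1)$, and let $h$ be the smallest power of two exceeding $y^2$. Divide $[0,1)$ into half-open intervals of length $h$. If $s_g>2y$, then $(t_{g-1},t_{g+1})$ contains a multiple of $h$. Hence $t_g$ is the first or the last of the points $t_i$ in its interval.

An interval containing some $t_i$ lies within distance $h$ of that point. Such intervals therefore have total length at most $\sum_i\min\{A_i,2h\}$. It follows that
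$$\#\{g:s_g>2y\}\le 2\sum_i\min\{A_i/y^2,\,2\}.$$
The left side is zero for $y\ge1$. Integrating over $y>0$ gives $\frac12\sum_g s_g\le 2\sum_i 2\sqrt{2A_i}$. ∎

**Lemma 2.** *Algorithm 1 is a continuous rule.*

*Proof.* We first show that ties in Step 2 do not affect the output. Suppose that several gaps in a call have the largest scale. The angle $\psi$ is the same whichever is chosen. The other tied gaps are cut in subsequent calls with $s=s_g$, hence at the same angle. In any order, these cuts produce the same slabs, and each slab is passed on with the same angle and scale. Induction on the number of pieces proves the claim.

For each possible recursion tree, consider the lists for which the scales are non-increasing down that tree. By Lemma 1(i), these form a relatively closed set. On this set the output is continuous, because widths, areas, and cuts with prescribed normal and area depend continuously on their data. Finitely many such sets cover all lists, and the outputs agree on overlaps. ∎

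Let $\ell_Q(\theta)$ be the length of the longest chord of $Q$ perpendicular to $u(\theta)$. We use three elementary inequalities:
$$\operatorname{Area}(Q)\le \ell_Q(\theta)\,w_Q(\theta)\le2\operatorname{Area}(Q), \tag{2}$$
$$\ell_Q(\varphi)\,|\sin(\varphi-\theta)|\le w_Q(\theta), \tag{3}$$
$$w_Q(\psi)\sin(\varphi-\theta)\le w_Q(\theta)\sin(\varphi-\psi)+w_Q(\varphi)\sin(\psi-\theta). \tag{4}$$
The left side of (2) follows by slicing. The right side follows by joining the longest chord to the two extreme points. Inequality (3) follows by projecting a chord. Inequality (4) holds for $\theta\le\psi\le\varphi<\theta+\pi$, because the vectors $u(\cdot)$ satisfy the corresponding identity and width is sublinear.

The danger in turning the knife is that it may become parallel to a long, thin cell. The next invariant controls this.

**Definition 3.** An angle $\theta$ is *safe* for $Q$ if $w_Q(\varphi)\ge w_Q(\theta)/2$ for all $\varphi\in[\theta,\theta+\pi/3]$.

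**Lemma 4.** *Let $\theta$ be safe for $Q$.*

1. *If a line with normal $u(\theta)$ cuts $Q$ in two, then $\theta$ is safe for both parts.*
2. *If $w_Q(\theta)^2\le\frac56\operatorname{Area}(Q)$, then $w_Q(\varphi)\ge w_Q(\theta)/2$ on $[\theta,\theta+2\pi/3]$, and every $\psi\in[\theta,\theta+\pi/3]$ is safe for $Q$.*

*Consequently, in every call of Algorithm 1, the incoming angle is safe for the cell.*

*Proof.* (i) Let $Q'$ be one part, and put $\tau=w_{Q'}(\theta)/w_Q(\theta)$. The homothety with ratio $\tau$ centered at a point of $Q'$ farthest from the cut maps $Q$ into $Q'$. For $\varphi\in[\theta,\theta+\pi/3]$ this gives
$$w_{Q'}(\varphi)\ge\tau\, w_Q(\varphi)\ge w_{Q'}(\theta)/2.$$

(ii) Write $w=w_Q$. If $\varphi-\theta\in[\pi/3,2\pi/3]$, then (2) and (3) give
$$w(\varphi)\ge\frac{\sqrt3}{2}\cdot\frac{\operatorname{Area}(Q)}{w(\theta)}\ge w(\theta).$$
Together with safety, this proves the first assertion.

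Now let $\psi=\theta+\alpha$ and $\varphi=\psi+\beta$, where $\alpha,\beta\in[0,\pi/3]$ and $\alpha+\beta>0$. If $\alpha+\beta\ge\pi/3$, then $\sin(\alpha+\beta)\ge\max\{\sin\alpha,\sin\beta\}$. By (4), $w(\psi)\le w(\theta)+w(\varphi)\le2w(\varphi)$.

If $\alpha+\beta<\pi/3$, then $w(\theta)\le2w(\varphi)$ and $\sin(\alpha+\beta)-\sin\beta\ge\alpha/2\ge(\sin\alpha)/2$. By (4),
$$w(\psi)\sin(\alpha+\beta)\le w(\varphi)(2\sin\beta+\sin\alpha)\le 2w(\varphi)\sin(\alpha+\beta).$$
Thus $\psi$ is safe.

Finally, projecting the diameter shows that $\theta_0$ is safe for $R$. Step 4 changes the angle only if $\mu>0$, and then (ii) applies. Step 5 preserves safety by (i). ∎

#### 2.2.2 Lower Bound

The cost formula and the isoperimetric inequality give
$$\mathrm{OPT}\ge\max\Big\{\operatorname{Perim}(R),\ \sqrt\pi\sum_i\sqrt{A_i}\Big\}. \tag{5}$$
For rectangles we also have $\mathrm{OPT}_\square\ge2\sum_i\sqrt{A_i}$.

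We next show that a continuous $U$-rule can be forced to output certain partitions. In the rest of this subsection $R=[0,1]^2$. A vector $v$ *separates* $Q$ from $Q'$ if $\max_{x\in Q}v\cdot x\le\min_{x\in Q'}v\cdot x$. The separation is *strict* if the inequality is strict.

**Lemma 5.** *Finitely many closed sets with nonempty interiors and union $R$ form a $U$-partition if and only if every two are separated by a vector in $U$.*

*Proof.* Suppose that the separations exist. Intersect $R$ with the separating half-planes that contain a given set. The interior of this intersection misses all the other sets, so the intersection equals the given set.

Conversely, take two pieces of a $U$-partition. The interiors of their defining half-planes and the interior of $R$ have no common point. By Helly's theorem, some three or fewer of these open sets have no common point. Each piece contributes a half-plane to this subfamily, so one piece contributes exactly one. The interior of the other piece lies in the remaining sets and hence misses that open half-plane. ∎

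A *pattern* of a $U$-partition is a choice of one separating vector in $U$ for each pair of pieces. Call the partition *firm* if every two pieces either share a segment of positive length or are strictly separated by a vector in $U$.

For rectangular layouts, uniqueness statements like part (i) below are known [1], [18]. Our proof follows Minkowski's classical uniqueness argument.

**Lemma 6.**

1. *Two $U$-partitions with the same areas and a common pattern are equal. Hence each list has finitely many $U$-partitions.*
2. *Let $P(t)$ and $P'(t)$, $t\in[0,1]$, be continuous paths of $U$-partitions with the same areas at each time. If every $P(t)$ is firm and $P(0)=P'(0)$, then the paths coincide.*

*Proof.* (i) Call the partitions $P$ and $P'$. For $t\in[0,1]$, the sets $(1-t)P_i+tP_i'$ lie in $R$ and are separated by the common pattern. By the Brunn–Minkowski inequality their areas are at least $A_i$, so all these areas equal $A_i$. The equality case gives $P_i'=P_i+z_i$ for some vectors $z_i$.

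The sets $P_i+tz_i$ therefore tile $R$. Thus $\sum_i\int_{P_i}|x+tz_i|^2dx$ is constant in $t$. Its quadratic coefficient is $\sum_iA_i|z_i|^2$, so every $z_i$ is zero.

(ii) All $U$-partitions sufficiently close to a firm one have a common pattern. Indeed, strict separations persist. For two pieces sharing a segment, only one vector in $U$ separates the first from the second, and the failure of each other vector persists. By Lemma 5 that one vector must still separate them.

By (i), the set of times with $P(t)=P'(t)$ is open. It is also closed and nonempty. ∎

**Lemma 7.** *A continuous $U$-rule extends to lists with zero entries. The extension assigns a $U$-partition to the positive entries, and piece $i$ is continuous wherever $A_i>0$.*

*Proof.* Let positive lists tend to $L$, and retain only the pieces whose limiting area is positive. By Blaschke's selection theorem, every sequence of these tuples has a convergent subsequence. Areas and separations pass to the limit, so each limit is one of the finitely many $U$-partitions for $L$.

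Choose disjoint open neighborhoods of these partitions. The positive lists in a small enough ball around $L$ are mapped into their union. These lists form a connected set, so they are mapped into a single neighborhood. The limit is therefore unique. Continuity of the extension follows by approximating each list by positive ones. ∎

Fix a continuous $U$-rule and extend it in this way. When only $A_i$ and $A_j$ are positive, the output has a single cut. Its normal, directed from piece $i$ to piece $j$, varies continuously in the finite set $U$. It is thus a constant $d(i,j)$, and $d(j,i)=-d(i,j)$.

A *stack* with normals $v_1,\dots,v_{m-1}\in U$ is defined by half-planes $H_j=\{x:v_j\cdot x\le b_j\}$ whose boundary lines cross the interior of $R$ and which satisfy $R\cap H_j\subset\operatorname{int}H_{j+1}$. These lines cut $R$ into $m$ consecutive pieces. Every stack is firm, since consecutive pieces share a chord and $v_i$ strictly separates piece $i$ from piece $j\ge i+2$.

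The next lemma shows that the behavior of a rule on pairs can dictate its behavior on many pieces.

**Lemma 8.** *Let $i_1,\dots,i_m$ be distinct indices, and put $v_j=d(i_j,i_{j+1})$. Suppose that the $v_j$ are all equal or all lie in one open quadrant. Take any stack with these normals, give its areas to $i_1,\dots,i_m$ in order, and give area zero to all other indices. Then the rule outputs this stack.*

*Proof.* Rename the indices $1,\dots,m$ and use induction. The case $m=2$ is the definition of $d$. Let $m\ge3$.

Move the first and last chords outward until the end pieces have areas $\alpha$ and $\beta$, deleting a chord when its area is zero. Call the result $P(\alpha,\beta)$, and let $Q(\alpha,\beta)$ be the output of the rule for the same areas. By induction,
$$Q(\alpha,0)=P(\alpha,0),\qquad Q(0,\beta)=P(0,\beta).$$
By Lemma 6(ii), it suffices to prove $Q=P$ at one point with $\alpha,\beta>0$.

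If the $v_j$ lie in an open quadrant, let $p$ be the corner of $R$ that maximizes every $v_j\cdot x$. Otherwise they equal one axis vector, and we let $p$ be the midpoint of the maximizing side. In both cases $p$ belongs only to the last piece of each stack. Also, for small $\alpha$, no side of $R$ containing $p$ meets $P_1(\alpha,0)$.

*Step 1: for some $\delta>0$, we have $p\notin Q_{m-1}$ throughout $(0,\delta)^2$.*

Let $K=P_{m-1}(0,0)$, which coincides with $R$ near $p$. The piece $M=Q_{m-1}(\alpha,\beta)$ tends to $K$ as $(\alpha,\beta)\to0$. It is cut out of $R$ by the inequalities $v\cdot x\le\max_{y\in M}v\cdot y$ for $v\in U$.

Suppose that $p\in M$. If $p$ maximizes $v\cdot x$ over $K$, it also does so over $R$, and the inequality for $v$ holds on all of $R$. For each other $v$, the inequality holds on a fixed neighborhood of $p$ once $\delta$ is small. Thus $M$ contains a neighborhood of $p$ in $R$, and no other piece contains $p$.

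The absence of $p$ from the other pieces persists under small changes of $(\alpha,\beta)$. So the condition $p\in M$ is open in $(0,\delta)^2$. It is also closed. It fails near $(0,\beta)$ for $\beta>0$, because $p\notin P_{m-1}(0,\beta)$. Hence it fails everywhere.

*Step 2: for a small fixed $\alpha_0>0$ and all sufficiently small $\beta>0$, the piece $Q_1(\alpha_0,\beta)$ is disjoint from $Q_3,\dots,Q_m$.*

As $\beta\to0$, we have $Q_j\to P_j(\alpha_0,0)$ for $j<m$. So $Q_1$ eventually misses $Q_3,\dots,Q_{m-1}$, and Step 1 leaves $p\in Q_m$ as the only possibility.

Suppose that $Q_m$ meets $Q_1$ along a sequence $\beta\to0$. By convexity, $Q_m$ contains segments that, along a subsequence, converge to a segment from $p$ to $P_1(\alpha_0,0)$. By the choice of $p$, the limit segment enters the interior of $R$ immediately after $p$. It therefore meets the interior of $P_{m-1}(\alpha_0,0)$. Then $Q_m$ meets the interior of $Q_{m-1}$ for some small $\beta$, a contradiction.

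*Step 3: whenever $Q_1$ is disjoint from $Q_3,\dots,Q_m$, it is cut off by one chord, and $(Q_1\cup Q_2,Q_3,\dots,Q_m)$ is a $U$-partition.*

Let $H\supset Q_1$ be a closed half-plane, with normal in $U$, separating $Q_1$ from $Q_2$. The connected set $R\cap\operatorname{int}H$ is covered by the disjoint closed sets $Q_1$ and $Q_3\cup\dots\cup Q_m$. Hence $Q_1=R\cap H$. Points just beyond its chord belong to $Q_2$, so the chord lies in $Q_2$.

For $j\ge3$, let $H'\supset Q_2$ be a closed half-plane, with normal in $U$, separating $Q_2$ from $Q_j$. If a point of $Q_1$ were outside $H'$, the segment from it to an interior point of $Q_j$ would cross the chord outside $H'$. This is impossible. Thus $Q_1\cup Q_2\subset H'$, and Lemma 5 applies.

*Step 4: conclusion.*

Fix $\beta_0>0$ as in Step 2. Since $U$ is finite and $Q_1\to P_1(\alpha_0,0)$, we may take $\beta_0$ so small that the chord of $Q_1(\alpha_0,\beta_0)$ has normal $v_1$.

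Now decrease $\alpha$ from $\alpha_0$, keeping $\beta=\beta_0$. While $Q_1$ stays disjoint from $Q_3,\dots,Q_m$, the merged partition of Step 3 varies continuously and has constant areas. By Lemma 6(i), it does not move. The chord of $Q_1$ keeps its normal, so $Q_1$ only shrinks. Its distance from $Q_3,\dots,Q_m$ cannot decrease, and disjointness persists for all $\alpha\in(0,\alpha_0]$.

Letting $\alpha\to0$ identifies the stationary pieces $Q_3,\dots,Q_m$ with those of $P(0,\beta_0)$. Hence $Q(\alpha_0,\beta_0)=P(\alpha_0,\beta_0)$. ∎

#### 2.2.3 Upper Bound

**Lemma 9.** *In Algorithm 1, the cut at gap $g$ has length at most $5s_g$.*

*Proof.* Let $C_0=R,C_1,\dots,C_p$ be the cells on the recursion path to this cut. For the call on $C_j$, let $\theta_j$ be the incoming angle, $\theta_{j+1}$ the angle of its cut, $\sigma_j$ the scale of its cut, and $\mu_j$ the value in Step 3. Put $\varphi=\theta_{p+1}$. Since $w_R(\theta_0)^2=\operatorname{diam}(R)^2\ge\operatorname{Area}(R)$, we have $\mu_0=0$.

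Let $q\le p$ be the largest index for which $\mu_q<1$ or $\varphi-\theta_q\ge\pi/3$. Then $\varphi-\theta_{q+1}<\pi/3$, and $\mu_j=1$ for $q<j\le p$. Each of these later turns is less than $\pi/3$, so it equals $\frac\pi3\cdot50\ln(\sigma_{j-1}/\sigma_j)$. Summing them gives $50\ln(\sigma_q/s_g)<1$.

Write $C=C_q$ and $a=\operatorname{Area}(C)$. By Lemma 1(ii),
$$\sqrt a\le\sigma_q\le e^{1/50}s_g.$$
The cut is contained in $C$, so its length is at most $\ell_C(\varphi)$. Also $0\le\varphi-\theta_q<2\pi/3$.

**Case I ($\mu_q<1$).** Here $w_C(\theta_q)^2>2a/3$. If $\mu_q=0$, then $\varphi-\theta_q<\pi/3$, and safety gives $w_C(\varphi)\ge w_C(\theta_q)/2$. If $\mu_q>0$, Lemma 4(ii) gives the same inequality. By (2), $\ell_C(\varphi)\le4a/w_C(\theta_q)\le\sqrt{24a}$.

**Case II ($\mu_q=1$).** Here $w_C(\theta_q)^2\le2a/3$ and $\varphi-\theta_q\ge\pi/3$. By (3), $\ell_C(\varphi)\le\frac{2}{\sqrt3}w_C(\theta_q)<\sqrt a$.

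In both cases the length is at most $\sqrt{24}\,e^{1/50}s_g<5s_g$. ∎

**Lemma 10.** *Let $\gamma$ be the smallest angle between two of the $k$ cut directions, with $\gamma=\pi/2$ if $k=1$. Algorithm 2 has cost at most $(1+3kn^{1/k}/\sin\gamma)\,\mathrm{OPT}$.*

*Proof.* Consider a cell $Q$ of area $a$ at depth $j-1$. Let $w$ be its width along $u_j$, and let $\ell$ be the length of its longest chord with normal $u_j$. Its edges not on $\partial R$ come from earlier directions. By projection onto $u_j$, their total length is at most $2w/\sin\gamma$. Therefore
$$\ell\le\operatorname{Perim}(Q)\le \frac{w}{\sin\gamma}+\frac12|\partial Q\cap\partial R|.$$
By (2), either $\ell\le\sqrt a$ or $w\le2\sqrt a$. In both cases $\ell\le2\sqrt a/\sin\gamma+\frac12|\partial Q\cap\partial R|$.

By subadditivity of the square root and (5), these lengths sum over one depth to at most
$$\frac{2}{\sin\gamma}\sum_i\sqrt{A_i}+\operatorname{Perim}(R)\le\frac{3\,\mathrm{OPT}}{\sin\gamma}.$$
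There are $k$ depths and at most $n^{1/k}$ cuts per cell. ∎

#### 2.2.4 Analysis of the Approximation Factor

We distinguish five cases according to the permitted cuts and lists. In Cases 2–5, $R$ is the unit square.

**Case 1: unrestricted directions.** By Lemmas 1 and 9 and inequality (5), Algorithm 1 has cost at most
$$\operatorname{Perim}(R)+40\sqrt2\sum_i\sqrt{A_i}\le\Big(1+40\sqrt{2/\pi}\Big)\mathrm{OPT}<33\,\mathrm{OPT}.$$

**Case 2: rectangles.** Put $N=\lceil2\sqrt n\,\rceil$. For a rectangular partition, let $c_1(x)$ and $c_2(y)$ count the pieces met by the vertical line at $x$ and the horizontal line at $y$. Then
$$\text{cost}=\int_0^1\!\!\int_0^1\big(c_1(x)+c_2(y)\big)\,dx\,dy. \tag{6}$$
If the integrand equals 2 at some point, the piece containing that point is all of $R$. Hence $\mathrm{OPT}_\square\ge3$ for $n\ge2$.

For the upper bound, note that $\lfloor N/2\rfloor\lceil N/2\rceil\ge n$. Assign the indices once and for all to at most $\lfloor N/2\rfloor$ rows, with at most $\lceil N/2\rceil$ in each row. This rule is continuous. By (6) it costs at most $N$, so its factor is at most $N/3$.

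For the lower bound, call a point shared by four rectangles a *cross*. Suppose that a partition has $c$ crosses and $e$ maximal interior segments. Each end of a segment accounts for two rectangle corners, so $4n=4+4e+4c$. If $c\ge1$, the areas are polynomials in $e\le n-2$ coordinates. Only finitely many such polynomial maps occur, while the lists form a set of dimension $n-1$. Thus almost every list has only partitions without crosses.

A partition without crosses is firm, since two rectangles meeting in a single point create a cross. If $f_1,f_2$ are increasing homeomorphisms of $[0,1]$, the *stretch* $(x,y)\mapsto(f_1(x),f_2(y))$ preserves rectangles and creates no cross. Linear interpolation joins it to the identity through stretches. Lemma 6(ii) now gives the following principle.

> If a continuous rectangular rule outputs a partition without crosses, it also outputs every stretch of that partition, on the corresponding list.

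Choose a list whose output has no cross and which is so close to uniform that $2\sum_i\sqrt{A_i}>N-1$. By (6), there is a point $(x,y)$ with $c_1(x)+c_2(y)\ge N$ that lies on no line containing a side of a piece. Stretch small intervals around $x$ and $y$ onto $[\delta,1-\delta]$.

The resulting output has $c_1(x)$ pieces of width at least $1-2\delta$ and $c_2(y)$ pieces of height at least $1-2\delta$. It costs at least $(1-2\delta)N$. On the other hand, one piece has area at least $1-4\delta$. Putting all other pieces in one thin strip, cut crosswise, shows that $\mathrm{OPT}_\square\le3+4n\delta$. Letting $\delta\to0$ proves that the factor is at least $N/3$.

The argument uses continuity along one path only. It therefore also applies to algorithms that remember earlier layouts, if their output moves continuously and the input path may be chosen after seeing the initial layout.

**Case 3: rectangles with comparable areas.** The loss does not depend on having tiny pieces. Fix $\Gamma>1$ and admit only lists with $\max A_i\le\Gamma\min A_i$. Put
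$$\kappa(\Gamma)=\tfrac12\big(\Gamma^{1/4}+\Gamma^{-1/4}\big).$$
Implied constants in this case depend on $\Gamma$.

For the upper bound we use the argument of Kantorovich's inequality. The numbers $\sqrt{A_i}$ lie in an interval $[a,b]$ with $b/a=\sqrt\Gamma$. Summing $(b-\sqrt{A_i})(\sqrt{A_i}-a)\ge0$ gives
$$(a+b)\sum_i\sqrt{A_i}\ge1+nab\ge2\sqrt{nab}.$$
Thus $\mathrm{OPT}_\square\ge2\sqrt n/\kappa(\Gamma)$, and the fixed rows of Case 2 have factor at most $\kappa(\Gamma)+o(1)$.

For the lower bound we first show that
$$\mathrm{OPT}_\square\le2\sum_i\sqrt{A_i}+O(1). \tag{7}$$
Take the areas in non-increasing order. Start a row with the largest remaining area $a$, and add areas until its height reaches $\sqrt a$ or the list ends. In a completed row, piece $i$ has width at most $\sqrt{A_i}$. The widths in the last row sum to 1.

If $b$ is the smallest area in a row, the height of piece $i$ exceeds $\sqrt{A_i}$ by at most $a+\sqrt a-\sqrt b$. Here $a=O(1/n)$, each row has $O(\sqrt n)$ pieces, and the differences $\sqrt a-\sqrt b$ sum over the rows to $O(1/\sqrt n)$. This proves (7).

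Now fix $1<G<\Gamma$. Start from a list with $\max A_i\le(\Gamma/G)\min A_i$ whose output has no cross. Its cost $Z$ satisfies $Z\ge2\sum_i\sqrt{A_i}=\Omega(\sqrt n)$. Choose a uniformly random interval of length $1/(1+\sqrt G)$ modulo 1. Stretch the $x$-axis by the map $f$ with slope $\sqrt G$ on this interval and $1/\sqrt G$ elsewhere. For each $x$,
$$\mathbb E f'(x)=1,\qquad \mathbb E\sqrt{f'(x)}=1/\kappa(G).$$
All lists along the interpolation are admissible, so the rule outputs the stretched partition. Its expected cost is $Z$.

The horizontal range of $R_i$ contains an endpoint of the random interval with probability at most $2\operatorname{width}(R_i)$. Otherwise its area is multiplied by the slope at its center. The new areas $A_i'$ therefore satisfy
$$\mathbb E\sum_i\sqrt{A_i'}\le\frac{\sum_i\sqrt{A_i}}{\kappa(G)}+O\big(Z/\sqrt n\big).$$
By (7), the expected optimum is at most $Z(1/\kappa(G)+o(1))$. So the factor is at least $\kappa(G)-o(1)$. Since $G$ can be arbitrarily close to $\Gamma$, the best factor tends to $\kappa(\Gamma)$.

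**Case 4: $k$ fixed directions.** Given a continuous $U$-rule, draw an arc $i\to j$ when the angle of $d(i,j)$ lies in $[0,\pi)$. This defines a tournament on the $n$ indices.

If the arcs of a tournament on $n$ vertices have $c$ colors, some monochromatic directed path has at least $n^{1/c}$ vertices (see [19]). Indeed, the Gallai–Roy theorem [20], [21] says that a digraph whose directed paths have at most $m$ vertices has a proper vertex coloring with $m$ colors. Applying it to each arc color and taking the product coloring gives $n\le m^c$.

Color each arc by $d(i,j)$. We obtain a path with $m\ge n^{1/k}$ vertices and a common normal. By Lemma 8, the rule outputs every stack with $m-1$ parallel chords of that normal.

Let all chords approach the line through the center of the square. The cost then tends to a value of at least $2+(m-1)$. By Lemma 7, sufficiently close positive lists satisfy the same lower bound up to an arbitrarily small error. All but two areas tend to zero, so two large strips and one thin strip cut crosswise give $\mathrm{OPT}_\square\le4+o(1)$. The factor is therefore at least $(n^{1/k}+1)/4$. Lemma 10 gives the matching order of growth.

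**Case 5: an arbitrary finite set of directions.** Let $m\ge2$ be an integer with $n\ge m^{4m^2+2}$, and put $\varepsilon=\pi/(4m^2)$. In the same tournament, give the angles $0$ and $\pi/2$ their own colors. Divide each of $(0,\pi/2)$ and $(\pi/2,\pi)$ into $2m^2$ intervals of length $\varepsilon$, with one color per interval. There are $4m^2+2$ colors, so some monochromatic path has $m$ vertices. Its normals satisfy the hypothesis of Lemma 8, and $|v_j-v_{j+1}|\le\varepsilon$.

Let $z$ be the center of the square, and put $H_j=\{x:v_j\cdot(x-z)\le j\varepsilon\}$. Since $|x-z|<1$ on $R$, these half-planes define a stack, and the rule must output it. Each chord passes within distance $0.2$ of $z$, so its part in the inscribed disk has length greater than $0.9$. Each middle piece lies in a strip of width $2\varepsilon$ and has area less than $3\varepsilon$.

Pass to a nearby positive list. For comparison, use four vertical strips: one for each end piece, one for the middle pieces, and one for the vanishing pieces. Cut the last two crosswise. This gives $\mathrm{OPT}_\square\le5+3m^2\varepsilon+o(1)<8$. The factor is at least
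$$\frac{2+0.9(m-1)}{8}>\frac m9.$$
We may take $m=\Theta(\sqrt{\log n/\log\log n})$.

Together with Lemma 2, the five cases prove our main result.

**Theorem 11.** *Let $n\ge2$.*

1. *In every convex polygon, Algorithm 1 is a continuous rule with convex pieces and cost at most $33\,\mathrm{OPT}$.*
2. *In a square, the best factor of a continuous rectangular rule, relative to $\mathrm{OPT}_\square$, is exactly $\lceil2\sqrt n\,\rceil/3$.*
3. *If the lists in part 2 are restricted to $\max A_i\le\Gamma\min A_i$ for a fixed $\Gamma>1$, the best factor tends to $(\Gamma^{1/4}+\Gamma^{-1/4})/2$ as $n\to\infty$.*
4. *In a square, for every fixed set $U$ of $k$ directions, the best factor of a continuous $U$-rule is $\Theta(n^{1/k})$. It lies between $(n^{1/k}+1)/4$ and $1+3kn^{1/k}/\sin\gamma$, with $\gamma$ as in Lemma 10.*
5. *In a square, every continuous $U$-rule with $U$ finite has factor $\Omega(\sqrt{\log n/\log\log n})$. The implied constant is absolute, and $U$ may depend on $n$.*

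*Parts 4 and 5 hold relative to either $\mathrm{OPT}$ or $\mathrm{OPT}_\square$.*

## 3 Conclusion

For rectangles in a square, the trade-off between continuity and total perimeter cannot be avoided: fixed rows are already optimal in the worst case. No continuous rectangular rule attains the factor $1.203$ of [11] once $n\ge3$. For large $n$, none attains it even when all areas are within a ratio of 13. Angular cuts remove the growth with $n$, but only if infinitely many directions are available.

Three questions remain open. We have not optimized the constant 33. We have proved continuity of Algorithm 1 but no Lipschitz bound, so it is not known whether a constant factor is compatible with a Lipschitz constant polynomial in $n$. Finally, the algorithm controls total perimeter and can produce some thin pieces. It would be valuable to know whether a continuous rule in a square can keep the aspect ratio of every convex piece bounded independently of $n$.

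## References

[1] S. Wimer, I. Koren, and I. Cederbaum, "Floorplans, planar graphs, and layouts," *IEEE Trans. Circuits Syst.*, vol. 35, 1988.

[2] O. Beaumont, V. Boudet, F. Rastello, and Y. Robert, "Matrix multiplication on heterogeneous platforms," *IEEE Trans. Parallel Distrib. Syst.*, vol. 12, 2001.

[3] B. Shneiderman, "Tree visualization with tree-maps: 2-d space-filling approach," *ACM Trans. Graph.*, vol. 11, 1992.

[4] M. Bruls, K. Huizing, and J. J. van Wijk, "Squarified treemaps," in *Proc. Eurographics and IEEE TCVG Symp. Visualization*, 2000.

[5] B. B. Bederson, B. Shneiderman, and M. Wattenberg, "Ordered and quantum treemaps: Making effective use of 2D space to display hierarchies," *ACM Trans. Graph.*, vol. 21, 2002.

[6] M. Sondag, B. Speckmann, and K. Verbeek, "Stable treemaps via local moves," *IEEE Trans. Vis. Comput. Graph.*, vol. 24, 2018.

[7] E. Vernier, M. Sondag, J. Comba, B. Speckmann, A. Telea, and K. Verbeek, "Quantitative comparison of time-dependent treemaps," arXiv:1906.06014.

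[8] M. Wattenberg, "A note on space-filling visualizations and space-filling curves," in *Proc. IEEE InfoVis*, 2005.

[9] W. Meulemans, B. Speckmann, K. Verbeek, and J. Wulms, "A framework for algorithm stability," arXiv:1704.08000.

[10] H. Nagamochi and Y. Abe, "An approximation algorithm for dissecting a rectangle into rectangles with specified areas," *Discrete Appl. Math.*, vol. 155, 2007.

[11] R. Mohammadi and M. Behroozi, "A divide and conquer approximation algorithm for partitioning rectangles," arXiv:2308.16899.

[12] M. de Berg, K. Onak, and A. Sidiropoulos, "Fat polygonal partitions with applications to visualization and embeddings," arXiv:1009.1866.

[13] M. de Berg, B. Speckmann, and V. van der Weele, "Treemaps with bounded aspect ratio," arXiv:1012.1749.

[14] K. Mehlhorn, "A best possible bound for the weighted path length of binary search trees," *SIAM J. Comput.*, vol. 6, 1977.

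[15] J. I. Munro and S. Wild, "Nearly-optimal mergesorts: Fast, practical sorting methods that optimally adapt to existing runs," in *Proc. ESA*, 2018.

[16] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[18] D. Eppstein, E. Mumford, B. Speckmann, and K. Verbeek, "Area-universal and constrained rectangular layouts," *SIAM J. Comput.*, vol. 41, 2012.

[19] V. Chvátal, "Monochromatic paths in edge-colored graphs," *J. Combin. Theory Ser. B*, vol. 13, 1972.

[20] T. Gallai, "On directed paths and circuits," in *Theory of Graphs*. Academic Press, 1968.

[21] B. Roy, "Nombre chromatique et plus longs chemins d'un graphe," *Rev. Française Informat. Recherche Opérationnelle*, vol. 1, 1967.
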